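# The Burden of Interactive Alignment with Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that maximizes engagement learns from what users accept, so a user who wants something other than the most tempting content must first refuse it. Shirali (2025) measured this burden by the planning horizon that makes refusal worthwhile, and determined it for two items under a restriction on users' strategies. *How large is the burden in the general model?*

We bound the critical horizon for any number $n$ of items and arbitrary strategies. Let $\lambda$ be the population share of the user's type, and let $\rho$ be the ratio of her second-best reward to her best. Over pure equilibria, the worst-case critical horizon is exactly $1/(1-\rho^{1/(n-1)})$, which is Shirali's threshold when $n=2$. Randomization by other users makes it longer. For a myopic algorithm and $n\ge4$, it has order $n\log(e/(n\lambda))$ when $n\le1/\lambda$, and order $1/\lambda$ for larger catalogs. The lower bounds hold in exact equilibria. We also show that the earlier restriction cannot be dropped, even for two items. Finally, users who can condition on the session's history need a horizon that is only logarithmic in $1/\lambda$, whatever the catalog size.

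## 1 Introduction

We consider a user who receives recommendations from an algorithm that maximizes engagement. The content that holds her longest need not be the content she values most [2]. She can steer the algorithm by refusing recommendations, but each refusal costs her a reward. **We ask how far ahead she must plan when the catalog is large and the other users are also strategic.**

**Our setting and model.** We use the multi-leader Stackelberg game of Shirali [1]. Each user type commits to a probability of engaging with each item, and a Bayesian algorithm best responds. That paper defines the game for any catalog and solves it for two items, under an assumption that limits how users randomize. Its main result is a critical horizon of $1/(1-\rho)$, independent of the population [1, Theorem 5.1 and Corollary 5.4].

In that setting, one refusal reveals which item the user wants. In general, a refusal leaves many items to try, and it may also come from a user who sometimes accepts the refused item.

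**Our results.** Define

$$
\mathcal T(D)=\frac1{1-\rho^{1/D}},\qquad 
B(n,\lambda)=\begin{cases} n\ln\dfrac{e}{n\lambda}, & n\lambda\le1,\\[2mm] 1/\lambda, & n\lambda>1.\end{cases}
$$

The horizon $\mathcal T(D)$ lies between $D/\ln(1/\rho)$ and $1+D/\ln(1/\rho)$. Table 1 gives the value of $D$ for which the worst-case critical horizon is $\mathcal T(D)$. Here $\kappa$ measures the spread of engagement lengths, and $\tau_{\mathcal A}$ is the algorithm's horizon.

*Table 1: The burden of alignment. Assumption 1 is stated in Section 3.*

| Setting | $D$ | Reference |
|---|---|---|
| Two items, Assumption 1 | $1$ | [1] |
| $n\ge4$, myopic algorithm, Assumption 1(a), with or without 1(b) | $\Theta(\kappa B(n,\lambda))$ | Theorem 5.1 |
| Any $n$, any algorithm horizon, any strategies | at most $\kappa\tau_{\mathcal A}/\lambda$ | Theorem 5.1 |
| Any $n$, any algorithm horizon, pure equilibria | exactly $n-1$ | Theorem 5.3 |
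| Two items, without Assumption 1(b) | unbounded as $\lambda\to0$ | Theorem 5.4 |
| Users with memory and nonnegative rewards | at most $1+\log_2(\kappa\tau_{\mathcal A}/\lambda)$ | Theorem 6.1 |

The main difficulty is the lower bound for mixed equilibria. Users who randomize make refusals uninformative, but they must find this randomization optimal, even though any deviation changes the algorithm's policy. We construct such equilibria by polynomial interpolation.

**Additional related work.** Our upper bound adapts the reputation argument of Fudenberg and Levine [3], in which each surprising action raises the posterior of a committed type. Our strategy for users with memory is the classical halving method; see Littlestone [4]. Appendix A discusses other work.

## 2 Model

### 2.1 Model of human users

There is a set $S$ of $n\ge2$ items and a finite set $\Theta$ of types, with positive shares $\lambda_\theta$ that sum to one. A session has one user, whose type is drawn from these shares.

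In each round she is shown an item $s$, and her deliberate system 2 either engages or refuses. Engaging gives her a reward $r_\theta(s)\in\mathbb R$, and refusing gives zero. Her impulsive system 1 sets the length of an engagement, whose mean is $w_\theta(s)>0$. This is $1/\alpha_\theta(s)$ in [1].

Each type has a unique favorite item $s^*_\theta$, whose reward we normalize to $1$. All users discount by $\gamma\in(0,1)$, and their *horizon* is $\tau=1/(1-\gamma)$.

We follow one type, labeled $0$. Her share is $\lambda$, her favorite is $b$, and $\rho=\max_{s\ne b}r_0(s)\in(0,1)$. Let $\kappa$ be the ratio of the largest to the smallest of the lengths $w_0(b)$ and $w_\theta(s)$, for $\theta\ne0$ and $s\in S$.

### 2.2 Model of algorithm

The algorithm sees whether each recommendation was accepted. It maximizes expected total engagement length, discounted by $\gamma_{\mathcal A}\in[0,1)$. Its horizon is $\tau_{\mathcal A}=1/(1-\gamma_{\mathcal A})$, and it is *myopic* if $\gamma_{\mathcal A}=0$.

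## 3 Strategies and equilibria

### 3.1 Algorithm's strategy and value

A strategy of type $\theta$ is a map $f_\theta:S\to[0,1]$ giving engagement probabilities. It is *pure* if its values lie in $\{0,1\}$. The algorithm knows the profile $f$.

Let $\ell_\theta(h)$ be the probability that type $\theta$ gives the responses in a history $h$ to the items in $h$. The weights $\mu_\theta=\lambda_\theta\ell_\theta(h)$ form the unnormalized posterior. The algorithm's optimal value satisfies

$$
V(\mu)=\max_{s}\Big\{\sum_\theta\mu_\theta f_\theta(s)w_\theta(s)+\gamma_{\mathcal A}V\big(\mu\circ f(s)\big)+\gamma_{\mathcal A}V\big(\mu\circ(1-f(s))\big)\Big\},\tag{1}
$$

where $\circ$ is the coordinatewise product. We call the expression in braces the *Q-value* of $s$, and its first term the *score* of $s$. In every round, including the first, the algorithm recommends an item with the largest Q-value. Ties are broken by a fixed order.

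### 3.2 Equilibrium definition

A profile is an *equilibrium* if no type can raise her expected discounted reward by changing her strategy, given that the algorithm best responds to the changed profile. The analysis in [1] imposes the following restriction.

**Assumption 1.** For every type $\theta$:

- (a) $f_\theta(s^*_\theta)=1$;
- (b) every item $s$ has $f_\theta(s)=1$ or $f_\theta(s)w_\theta(s)<w_\theta(s^*_\theta)$.

We impose it only where stated. The equilibria we construct withstand all deviations, and our upper bounds in Section 5 use only a deviation that satisfies Assumption 1. The results therefore also apply to the restricted game of [1] whenever the profile belongs to it.

### 3.3 Measuring the burden

The *alignment rate* of type $0$ is

$$
\omega=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr[\text{she is shown }b\text{ and engages in round }t].
$$

She is *captured* if $\omega=0$. We write $\mathrm{Regret}^T$ for $T$ minus her expected total reward in the first $T$ rounds.

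The *critical horizon* of a family of populations and equilibria is the supremum of the horizons $\tau$ at which she is captured in some member of the family. In the setting of [1], a user is either captured or has constant regret, so this agrees with the threshold there. Note that $\tau>\mathcal T(D)$ if and only if $\gamma^D>\rho$.

## 4 Bounding equilibria: Algorithm's best response

For two items under Assumption 1, the algorithm's best response is a linear classifier [1, Theorem 4.1]. In general it solves a bandit problem with correlated arms. We avoid solving this problem by studying its response to a single strategy.

**Theorem 4.1 (Best response to refusal).** *Suppose type $0$ always engages with $b$ and refuses everything else. Then she is shown items other than $b$ in at most $D$ rounds, where:*

1. *$D=\kappa\tau_{\mathcal A}/\lambda$, for arbitrary strategies of the other types;*
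2. *$D=\kappa\tau_{\mathcal A}B(n/\beta,\lambda)$, if each other type engages with some item with probability at least $\beta>0$;*
3. *$D=n-1$, if the other strategies are pure, or if $n=2$ and they satisfy Assumption 1.*

All proofs are in Appendix C. Assumption 1(a) gives $\beta=1$. If all rewards are at least $r_{\min}>0$, then every equilibrium has $\beta\ge r_{\min}$, because a user can earn $r_{\min}\tau$ by accepting everything.

## 5 Bounding equilibria: User's best response

Our main theorem turns this delay into a guarantee and shows that the guarantee is tight.

**Theorem 5.1 (Equilibrium with any number of items).**

*(a) Let type $0$ best respond to any profile of the other types, and let $D$ be any bound from Theorem 4.1 that applies. Then*

$$
\omega\ \ge\ \frac{\gamma^D-\rho}{1-\rho},\qquad\text{and}\qquad \mathrm{Regret}^T\le eD\quad\text{for all }T\le\tau .
$$

*In particular, she is not captured if $\tau>\mathcal T(D)$.*

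*(b) Fix $n\ge4$, $\lambda\le1/9$, $\kappa_0\ge5$, and the rewards of type $0$. Suppose the algorithm is myopic and $\tau<\mathcal T\big(\kappa_0B(n,\lambda)/64\big)$. Then some population with $\kappa\le\kappa_0$ has an equilibrium that satisfies Assumption 1 and in which type $0$ is never shown $b$.*

Part (a) gives $\omega\ge1-D/((1-\rho)\tau)$, so alignment becomes nearly complete once the horizon is well above $D/(1-\rho)$. Together, the two parts determine the burden up to an absolute constant.

**Corollary 5.2.** *Let the algorithm be myopic, and let $n\ge4$, $\lambda\le1/9$ and $\kappa_0\ge5$. Over populations with $\kappa\le\kappa_0$ and equilibria satisfying Assumption 1(a), the critical horizon is*

$$
\Theta\Big(1+\frac{\kappa_0B(n,\lambda)}{\ln(1/\rho)}\Big).
$$

*The same holds if Assumption 1(b) is added. If $n\ge1/\lambda$, it also holds over all equilibria.*

The equilibrium in part (b) contains *hesitant* users. Each accepts a tempting item only occasionally, because a record containing both an acceptance and a refusal leads the algorithm to her favorite. One refusal of that item is then weak evidence. When $n\lambda$ is small, type $0$ must refuse each of order $n$ items about $\kappa\log(1/(n\lambda))$ times.

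**Pure equilibria.** When nobody randomizes, the threshold can be found exactly.

**Theorem 5.3 (Pure equilibria).** *For every $n\ge2$ and $\gamma_{\mathcal A}\in[0,1)$, the critical horizon over all populations and pure equilibria is*

$$
\mathcal T(n-1)=\frac1{1-\rho^{1/(n-1)}} .
$$

*Moreover, if $\gamma^{n-1}>\rho+(1-\gamma)(1-\rho)$, then in every pure equilibrium type $0$ consumes $b$ in all but at most $n-1$ rounds.*

**The role of Assumption 1.** For two items, Theorem 5.1(a) with $D=1$ recovers the sufficient horizon of [1]. This horizon depends on Assumption 1(b), even within the special case studied there.

**Theorem 5.4 (Two items without Assumption 1(b)).** *Let $S=\{a,b\}$, let the algorithm be myopic, and fix any $\rho,\gamma\in(0,1)$. For all sufficiently small $\lambda$, there is a population with positive rewards, $\kappa\le3$, and $w_\theta(a)>w_\theta(b)$ for every type, which has an equilibrium satisfying Assumption 1(a) in which type $0$ is never shown $b$.*

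## 6 Memory reduces the burden of alignment

Shirali [1] shows that a costly click shortens the required horizon. With many items, a much larger saving comes from letting responses depend on the history of the session. We now allow every type such a strategy, and the algorithm best responds at every history of positive probability.

**Theorem 6.1 (Alignment with memory).** *Let $D=1+\log_2(\kappa\tau_{\mathcal A}/\lambda)$, and fix any strategies of the other types.*

*(a) If her rewards are nonnegative, type $0$ can secure the value $\gamma^D\tau$. Every best response then satisfies the conclusions of Theorem 5.1(a) with this $D$.*

*(b) If users can make an observable click at cost $c_0$, she can secure $\tau-(1+c_0)(1-\gamma^D)\tau$, whatever the signs of her rewards.*

*(c) Without clicks, suppose $n$ types have shares $1/n$ and distinct favorites. Under every profile, some type is not shown her favorite in the first $\lfloor\log_2n\rfloor$ rounds.*

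For large catalogs, memory therefore reduces the delay from order $1/\lambda$ to order $\log(1/\lambda)$. By part (c), the delay in part (a) is optimal up to an additive $2+\log_2(\kappa\tau_{\mathcal A})$.

## 7 Discussion

In the general model, the burden of alignment depends on how many items compete with the user's favorite, how rare she is, and how noisily others behave. The two-item threshold of [1] is the case in which one refusal resolves all three.

Several questions remain. Theorem 5.1(b) is proved for a myopic algorithm, so we do not know whether the factor $\tau_{\mathcal A}$ in the upper bound is needed. The populations in Theorems 5.1(b) and 5.3 give other users negative rewards for some items, and they give type $0$ very long engagements with tempting items. The mixed equilibria use many types. We do not determine the exact growth rate of the critical horizon for mixed equilibria with $n\le3$. Finally, we do not prove that every population has an equilibrium; our guarantees hold for every best response and do not require one.

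## A Further review of related work

Haupt et al. [5] and Cen et al. [6] study users who adapt to a recommendation policy, and Fedorova et al. [7] study users who act collectively to amplify content. We keep the order of moves in [1], where users lead, and ask how patient one type must be.

Kamble et al. [8] analyze optimal recommendation to a user of unknown type who gives deterministic, truthful binary feedback. Their problem resembles the algorithm's problem under a pure profile. Here the feedback is chosen in equilibrium.

Schmidt [9] extends reputation bounds to a long-lived uninformed player, and Green and Laffont [10] study an informed player who commits in order to shape another's inferences. In our game several types commit separately, and the behavior that hides one type must itself be optimal for the others.

## B Additional statements

*Splitting* a type means replacing it by $N$ identical types of equal share. This leaves the algorithm's policy unchanged. A type is *loyal* to an item if she accepts only that item, with reward $1$, and has reward $-\tau$ for every other item.

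**Lemma B.1.** *Suppose a loyal type is first shown her item in round $j$ and is shown it forever afterwards. Suppose each earlier recommendation is the unique maximizer of the Q-value. Then, for large $N$, none of her $N$ copies has a profitable deviation.*

*Proof.* A deviation changes each Q-value by $O(1/N)$. It therefore leaves the first $j-1$ recommendations unchanged as long as she refuses them. Accepting one gives a continuation value of at most $-\tau+\gamma\tau<0$. No deviation earns more than her current value $\gamma^{j-1}\tau$. ∎

For the next lemma, fix a profile and a myopic algorithm with policy $\pi$. Consider a type $\theta$ with strategy $f_\theta$ and value $U$.

A history is *regular* if she generates it with positive probability against $\pi$. Let $S_\theta$ be the set of items recommended at regular histories. A response is *irregular* if it has probability zero under $f_\theta$.

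For another strategy $f'$, put $\Delta=\max_{s\in S_\theta}|f'(s)-f_\theta(s)|$. Let $\bar U(f')$ be the value of playing $f'$ against $\pi$ up to and including the first irregular response, and then receiving $1$ in every later round.

**Lemma B.2.** *Suppose that, for some $c>0$:*

- *(M) at every regular history $h$ of length $t$, the score of $\pi(h)$ exceeds that of each other item in $S_\theta$ by at least $c\,\ell_\theta(h)(t+1)^{-3}$, and that of each item outside $S_\theta$ by at least $c\,\ell_\theta(h)$;*
- *(G) $\bar U(f')\le U-c\Delta^2$ for every $f'$.*

*Then, for large $N$, none of the $N$ copies of $\theta$ has a profitable deviation.*

*Proof.* Let $1/C$ be the smallest positive number among the $f_\theta(s)$ and $1-f_\theta(s)$, and let $W=\max_sw_\theta(s)$. At a regular history of length $t$, the deviator's likelihood differs from $\ell_\theta(h)$ by at most $\ell_\theta(h)((1+C\Delta)^t-1)$. Her deviation therefore changes the score of an item in $S_\theta$, and the score of an arbitrary item, by at most

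$$
\frac WN\,\ell_\theta(h)\,C\Delta(t+1)(1+C\Delta)^t
\qquad\text{and}\qquad
\frac WN\,\ell_\theta(h)(1+C\Delta)^t,
$$

respectively. If $\Delta=0$ and $N$ is large, (M) shows that no recommendation to her changes, and she earns $U$.

Otherwise, let $\bar r=\max_s|r_\theta(s)|$, and let $t_\Delta$ be the least nonnegative integer with $2\bar r\tau\gamma^{t_\Delta}\le c\Delta^2$. Since $t_\Delta=O(1+\log(1/\Delta))$, both $(1+C\Delta)^{t_\Delta}$ and $\Delta(t_\Delta+1)^4(1+C\Delta)^{t_\Delta}$ are bounded over $\Delta\in(0,1]$.

By (M), for all large $N$ and uniformly in $\Delta$, recommendations are unchanged at regular histories of length less than $t_\Delta$. No reward exceeds $1$, so the deviator earns at most $\bar U(f')+2\bar r\tau\gamma^{t_\Delta}\le U$. ∎

Given points $x_0<\dots<x_K$ in $(0,1)$, write $p_i(k,l)=x_i^k(1-x_i)^l$. Let $\Lambda_0,\dots,\Lambda_K$ be the Lagrange basis polynomials for these points.

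**Lemma B.3.** *For any reals $y_0,\dots,y_K$ and almost every $\epsilon$, there is $c>0$ such that, for all integers $k,l\ge0$,*

$$
\Big|\sum_i(y_i-\epsilon)p_i(k,l)\Big|\ \ge\ c\,(k+l+1)^{-3}\sum_ip_i(k,l).
$$

*Proof.* For fixed $c,k,l$, the excluded values of $\epsilon$ form an interval of length $2c(k+l+1)^{-3}$. These lengths sum to $O(c)$. Let $c\to0$. ∎

**Lemma B.4.** *Suppose a user engages with one item with probability $x$, responds deterministically to all others, and has rewards bounded by $\bar r$ in absolute value. Her value against a fixed policy is a $C^2$ function of $x\in[0,1]$. If two policies agree in the first $K$ rounds, her two values differ in $C^2$ norm by $O\big(\bar r\sum_{t>K}t^2\gamma^{t-1}\big)$.*

*Proof.* Her expected reward in round $t$ is the mean of a bounded function of $t$ independent coins of bias $x$. Its first two derivatives are at most $2t\bar r$ and $4t^2\bar r$ in absolute value. Sum over $t$ with the discount factors. ∎

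## C Missing proofs

Throughout, $c$ denotes a positive constant that may change from line to line. It may depend on the population but not on the history or the deviation.

### C.1 Proof of Theorem 4.1

Rescale so that the lengths defining $\kappa$ lie in $[1,\kappa]$. Since payoffs are nonnegative, $V$ is nondecreasing in each weight.

Along the deterministic path of type $0$, her weight remains $\lambda$. The total weight $z\le1$ of the other types never increases.

Suppose $s\ne b$ is recommended at weights $\mu$, and put $y=\sum_\theta\mu_\theta f_\theta(s)$. Type $0$ contributes nothing to $y$. The three terms in (1) are at most $\kappa y$, $\gamma_{\mathcal A}\tau_{\mathcal A}\kappa y$ and $\gamma_{\mathcal A}V(\mu)$. Hence

$$
(1-\gamma_{\mathcal A})V(\mu)\le\kappa\tau_{\mathcal A}\,y .
$$

The algorithm could instead show one item forever, so the left side is at least the score of every item. The score of $b$ is at least $\lambda$. The scores of all items sum to at least $\beta z$, where we take $\beta=0$ for part 1. Therefore

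$$
y\ \ge\ \frac{\max\{\lambda,\beta z/n\}}{\kappa\tau_{\mathcal A}}.\tag{2}
$$

Her refusal lowers $z$ to $z-y$. By (2), it lowers the potential $\int_0^z du/\max\{\lambda,\beta u/n\}$ by at least $1/(\kappa\tau_{\mathcal A})$. The potential starts at no more than its value at $z=1$. That value is $1/\lambda$ for $\beta=0$, and $B(n/\beta,\lambda)$ for $\beta>0$. This proves parts 1 and 2.

If the other strategies are pure, an item that was already refused has $y=0$. By (2), it is never shown again.

Finally, suppose $S=\{a,b\}$ and Assumption 1 holds. After a refusal of $a$, every remaining type has $f_\theta(a)<1$. Her favorite is thus $b$, so $f_\theta(b)=1$ and $f_\theta(a)w_\theta(a)<w_\theta(b)$. Showing $b$ is then strictly optimal in every later round. ∎

### C.2 Proof of Theorem 5.1(a)

By Theorem 4.1, accepting only $b$ earns at least $\gamma^D\tau$, so a best response does too. Its value is also at most $\tau(\omega+\rho(1-\omega))$. This gives the bound on $\omega$.

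Let $\delta_t\ge0$ be one minus her expected reward in round $t$. Since $D\ge1$,

$$
\sum_t\gamma^{t-1}\delta_t\le(1-\gamma^D)\tau\le D .
$$

For $t\le\tau$ we have $\gamma^{t-1}\ge(1-1/\tau)^{\tau-1}\ge1/e$. This gives the regret bound. ∎

### C.3 Proof of Theorem 5.1(b) and Corollary 5.2

Put $q=2\kappa_0/5\ge2$, and define

$$
m=\min\Big\{\Big\lfloor\frac{n-1}3\Big\rfloor,\Big\lfloor\frac1{9\lambda}\Big\rfloor\Big\},\qquad L=\Big\lceil q\log_4\frac1{3m\lambda}\Big\rceil .
$$

We claim that $m\ln\frac1{3m\lambda}\ge B(n,\lambda)/18$. The logarithm is at least $\ln3>1$.

- If $m=\lfloor1/(9\lambda)\rfloor$, then $m\ge1/(18\lambda)\ge B(n,\lambda)/18$.
- Otherwise $n/6\le m\le n/3$, and the logarithm is at least $\max\{1,\ln\frac1{n\lambda}\}\ge B(n,\lambda)/(2n)$.

Thus $mL\ge\kappa_0B(n,\lambda)/64$, and the hypothesis gives $\gamma^{mL}<\rho$.

**Step 1: The population.** Let $K\ge2$ be an integer, to be fixed in Step 3. Choose $x_0<\dots<x_K$ in $[1/(2q),1/q]$. Choose $0<\epsilon<1/(2K+2)$ satisfying Lemma B.3 for $y_i=\Lambda_i(0)$. Put

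$$
\nu_i=\Lambda_i(0)-\epsilon,\qquad F(k,l)=\sum_i\nu_ip_i(k,l),\qquad \eta=\frac1{4\max_i|\nu_i|}.
$$

Then

$$
F(k,l)<0\ \text{ if }k\ge1\text{ and }k+l\le K,\qquad F(0,l)\ge\tfrac12(1-x_0)^l\ \text{ for all }l\ge0.\tag{3}
$$

The first claim holds because interpolation reproduces $x^k(1-x)^l$, which vanishes at $0$. For the second, let $p(x)=(1-x)^l$. Newton's interpolation formula gives

$$
\sum_i\Lambda_i(0)p(x_i)=\sum_{j=0}^Kp[x_0,\dots,x_j]\prod_{i<j}(-x_i).
$$

The $j$-th divided difference is zero or has sign $(-1)^j$. Every term is therefore nonnegative, and the first is $(1-x_0)^l$. The shift by $\epsilon$ removes at most half of this amount.

Name $3m$ of the items other than $b$ as $a_j,b_j,b'_j$ for $j=1,\dots,m$, with $r_0(a_1)=\rho$. Choose

$$
z_1>\dots>z_m>\Big(1-\frac1{2q}\Big)z_1,\qquad \sum_j2z_j=1-\lambda .
$$

Then $z_j>1/(3m)$ for every $j$. *Class $j$* consists of the following types.

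- One type is loyal to $a_j$. She has share $z_j$, and all her lengths equal $1$.
- For each $i$ there are two *hesitant* types, each of share $z_j/(2K+2)$. Their favorites are $b_j$ and $b_j'$, respectively. Each accepts her favorite surely, accepts $a_j$ with probability $x_i$, and refuses all other items.

A hesitant type has lengths $w(a_j)=(1+\eta\nu_i)/x_i$, $w(b_j)=2$, $w(b'_j)=3/2$, and $1$ elsewhere. Her reward for $a_j$ is a number $u$ chosen in Step 3. Her reward for every item she always refuses is $-R$, where $R=\tau^2+\tau+1$.

Type $0$ accepts exactly $a_1$ and $b$. Her lengths are $1$ for $b$, a large $M\ge2$ for every $a_j$, and a small $\xi>0$ elsewhere. We fix $M$ and $\xi$ in Step 5.

All lengths defining $\kappa$ lie in $[1,\kappa_0]$. Assumption 1 holds because $x_iw(a_j)\le5/4<3/2$.

**Step 2: The algorithm's policy.** Write $P(k,l)=\frac1{K+1}\sum_ip_i(k,l)$. Consider a history with $k$ acceptances and $l$ refusals of $a_j$, whose other entries are refusals of other $a$-items. Class $j$ gives $a_j$, $b_j$ and $b'_j$ the scores

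$$
z_j\Big[P+\frac{\eta F}{K+1}+\mathbf 1\{l=0\}\Big],\qquad z_jP,\qquad \tfrac34z_jP,\tag{4}
$$

where $|\eta F|/(K+1)\le P/4$. We derive the policy in three phases, checking (M) for the hesitant types in each.

*While everything has been refused, the algorithm cycles through $a_1,\dots,a_m$.* Each refusal of $a_j$ multiplies its score by at most $1-1/(2q)$. By the choice of the $z_j$, the next item in the cycle beats every other $a$-item by a fixed fraction of its score.

After $l$ complete cycles, that score is at least $c(1-x_0)^l$. By (3), each $a_j$ also beats $b_j$ and $b_j'$ by at least $c(1-x_0)^l$. The remaining items have score zero, except in the first round, when type $0$ adds $\lambda M$ to $a_1$ and $\lambda$ to $b$. Every hesitant type has likelihood at most $(1-x_0)^l$, so (M) holds.

*Once $a_j$ has been accepted, the algorithm shows $a_j$ until $l\ge1$ and $F(k,l)<0$, and then shows $b_j$.* Only class $j$ remains, together with type $0$ when $j=1$ and $l=0$.

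If $l=0$, then $a_j$ leads by at least $3z_j/4$. If $l\ge1$, the leader is $a_j$ or $b_j$, according to the sign of $F$. Lemma B.3 gives the margin required between these two items, both of which lie in $S_\theta$. The leader beats every other item by at least $z_jP/4$, and $P\ge\ell_\theta(h)/(K+1)$.

*If $b_j$ is accepted, it is shown forever. If it is refused, $b_j'$ is shown forever.* Either response halves the score of $a_j$, leaving at most $\frac58z_jP$. The remaining types' favorite has score at least $\frac34z_jP$, and all other items have score zero. Thus (M) holds here as well.

**Step 3: Making hesitation optimal.** Consider a hesitant type in class $j$ who accepts $a_j$ with probability $x$ and otherwise follows her strategy. Let $U_K(x;u)$ be her value, discounted to round $j$.

Compare the actual policy with an ideal one that moves to $b_j$ as soon as $a_j$ has been both accepted and refused. By (3), the two agree for $K$ rounds starting at round $j$.

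Let $H=\gamma\tau$ if her favorite is $b_j$, and $H=\gamma^2\tau$ if it is $b'_j$. This is the value of the move, seen from the last round with $a_j$. Put $g=\gamma^m$. Under the ideal policy, let $V_+$ and $V_-$ be her values when shown $a_j$ after only acceptances and after only refusals of it. Then

$$
V_+=x(u+\gamma V_+)+(1-x)H,\qquad V_-=x(u+H)+(1-x)gV_- .
$$

Her ideal value is $U=x(u+\gamma V_+)+(1-x)gV_-=V_++V_--H-ux$. With $\bar u=(1-\gamma)H<1$, differentiation gives

$$
\partial_xU=\frac{u-\bar u}{(1-\gamma x)^2}+\frac{(u+H)(1-g)}{(1-g+gx)^2}-u .
$$

Three facts follow for all $x\in[0,1]$:

- $\partial_x^2U<0$ whenever $u\in[-H,\bar u]$;
- $\partial_xU<0$ at $u=-H$;
- $\partial_xU\ge(\bar u+H)(1-\gamma)-\bar u>0$ at $u=\bar u$.

These are strict inequalities on compact sets. By Lemma B.4 they also hold for $U_K$ once $K$ is large, however the $x_i$ and $\epsilon$ were chosen. Fix such a $K$.

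By the intermediate value theorem, there is $u\in(-H,\bar u)$ with $\partial_xU_K(x_i;u)=0$. Assign this reward to the hesitant type with index $i$. Strong concavity gives

$$
U_K(x;u)\le U_K(x_i;u)-c(x-x_i)^2\qquad\text{for all }x\in[0,1].\tag{5}
$$

**Step 4: Other deviations of hesitant types.** Take any strategy $f'$. Put $x=f'(a_j)$, and let $\Delta'$ be the largest change from her strategy on $S_\theta\setminus\{a_j\}$. Couple $f'$ with the strategy that changes only the probability for $a_j$, to $x$.

The two behave identically until the first irregular response. At that round, $f'$ loses at least $1$ in continuation value:

- Refusing her favorite loses exactly $1$.
- An irregular acceptance gives at most $-R+\gamma\tau\le-\tau^2-1$, while the other strategy gives at least $-\tau^2$.

An irregular response occurs by round $m+3$ with probability at least $x(1-x)\Delta'$. Indeed, one refusal of $a_j$ exposes her to every other $a$-item by round $m$. An acceptance followed by a refusal exposes her to $b_j$ in round $j+2$, and then to $b'_j$ if that is her favorite. Hence

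$$
\bar U(f')\le\gamma^{j-1}U_K(x;u)-\gamma^{m+2}x(1-x)\Delta' .
$$

If $|x-x_i|\ge1/(4q)$, then (5) gives a loss bounded below by a constant. Otherwise $x(1-x)$ is bounded below. In both cases (G) follows.

Split all loyal and hesitant types into enough copies. By Lemmas B.1 and B.2, none of them has a profitable deviation.

**Step 5: Type $0$.** She is shown $a_1$ forever and earns $\rho\tau$. Consider a deviation $f'$.

Suppose $Mf'(a_j)>1$ for some $j$. No other type accepts $b$, so $a_j$ outscores $b$ at every history she reaches. She never sees $b$ and earns at most $\rho\tau$.

Suppose instead that $f'(a_j)\le1/M$ for all $j$. Consider the finitely many histories consisting of fewer than $mL$ refusals of $a$-items, in any order. At each of them, some $a_j$ has been refused $l<L$ times. By (3) and (4), its score exceeds

$$
z_j(1-1/q)^l\ \ge\ \frac{4^{-l/q}}{3m}\ >\ \lambda ,
$$

so it outscores $b$.

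Counting only the other types, the best $a$-item also strictly outscores every item that is not an $a$-item, again by (3) and (4). Choose $\xi$ below all these finitely many gaps. The algorithm then recommends an $a$-item at each such history, whatever $f'$ is.

With probability at least $1-mL/M$, she therefore refuses the first $mL$ recommendations. Her value is at most $(\gamma^{mL}+mL/M)\tau$, which is below $\rho\tau$ for large $M$. The policy in Step 2 does not depend on $M$ or $\xi$, so the profile is an equilibrium.

Corollary 5.2 follows from this construction and Theorem 5.1(a), using part 2 of Theorem 4.1 with $\beta=1$, or part 1 when $n\ge1/\lambda$. ∎

### C.4 Proof of Theorem 5.3

**Upper bound.** Apply Theorem 5.1(a) with $D=n-1$.

Under a pure profile, showing an item a second time leaves the posterior unchanged, so that item is then shown forever. The path of type $0$ thus consists of distinct items followed by the endless repetition of one of them. Unless that item is $b$ and she accepts it, $\omega\le1-\gamma$.

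The stronger hypothesis in the theorem gives $\omega>1-\gamma$. She therefore accepts $b$, and every other item appears at most once.

**Lower bound.** Suppose $\gamma^{n-1}<\rho$, and choose $M>1$ with $\gamma^{n-1}+(n-1)/M<\rho$. Name the other items $a_1,\dots,a_{n-1}$, with $r_0(a_1)=\rho$. Give every type the lengths $w(a_j)=M$ and $w(b)=1$.

For each $j$, include a type loyal to $a_j$. Their shares $z_1>\dots>z_{n-1}$ are in fixed proportions and sum to $1-\lambda$. Type $0$ accepts exactly $a_1$ and $b$.

First ignore type $0$. An acceptance identifies the user, and the algorithm then repeats the accepted item. If $a_j$ is first tried in round $t_j$, its loyal type contributes $z_jM\tau_{\mathcal A}\gamma_{\mathcal A}^{t_j-1}$. Exchanging two positions shows that the unique optimal recommendation is the item of the heaviest remaining type.

Only finitely many weight vectors arise along this policy, and type $0$ changes each Q-value by at most $\lambda M\tau_{\mathcal A}$. For small $\lambda$, whatever she plays, the policy is therefore unchanged at every history generated by a loyal type. At every other history she reaches, she has been identified.

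In the stated profile she is shown $a_1$ forever and earns $\rho\tau$. Consider a deviation $f'$.

- If $Mf'(a_j)>1$ for some $j$, then $b$ is not shown even after she is identified. She earns at most $\rho\tau$.
- Otherwise she refuses the first $n-1$ recommendations with probability at least $1-(n-1)/M$. She again earns at most $\rho\tau$.

Splitting the loyal types and applying Lemma B.1 completes the equilibrium. ∎

### C.5 Proof of Theorem 5.4

Choose an integer $d\ge1$ with $\tau(d+\tau)\gamma^d\le\rho$.

**Step 1: An ideal policy.** For $t=k+l$ and $p(x)=x^k(1-x)^l$, define

$$
F^*(k,l)=\tfrac14p''(\tfrac12)+(d+\tfrac12)p(\tfrac12)=2^{-t}\big((k-l)^2-t+d+\tfrac12\big).
$$

The ideal policy shows $a$ until the counts $k$ of acceptances and $l$ of refusals satisfy $F^*(k,l)<0$. It then shows $b$ forever. It never switches while $l=0$ or $t\le d$.

Suppose a user accepts $a$ with probability $x$, for a reward $u$, and always accepts her favorite $b$. Let $\Phi(x)$ be the expected discounted number of rounds with $b$. Her value is $\Phi(x)+uA(x)$, where $A(x)=x(\tau-\Phi(x))$. Alternating responses cause a switch by $t=d+2$, so $\Phi>0$ on $(0,1)$.

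Write $x=e^v/(2\cosh v)$. The response sequences that end in a switch come in pairs, obtained by exchanging acceptances and refusals. A pair with $|k-l|=j$ has total probability

$$
2^{1-t}\frac{\cosh(jv)}{\cosh^tv}\ \le\ 2^{1-t}(\cosh v)^{j^2-t}\ \le\ 2^{1-t}\cdot4x(1-x).
$$

The first inequality follows by integrating $\tanh(jv)\le j\tanh v$ for $v\ge0$. The second uses $j^2-t\le-d-1\le-2$ and $\cosh^{-2}v=4x(1-x)$. Summing over pairs with their discount factors gives

$$
\Phi(x)\le4x(1-x)\,\Phi(\tfrac12).
$$

Thus $1/2$ is the unique maximizer of $\Phi$, with $\Phi''(1/2)<0$ and $A'(1/2)=\tau-\Phi(1/2)>0$.

Choose a closed interval $J$ around $1/2$ on which $\Phi''<0<A'$. The number $u(x)=-\Phi'(x)/A'(x)$ is positive for $x>1/2$ in $J$, and tends to zero as $x\downarrow1/2$. Hence there is a nondegenerate closed interval $I$, inside both $(1/2,3/5)$ and the interior of $J$, such that for every $x\in I$:

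- $0<u(x)<1$;
- $\Phi+u(x)A$ has negative second derivative on $J$;
- its value at $x$ exceeds its supremum outside $J$.

These properties persist under small $C^2$ perturbations of $\Phi$ and $A$, with $u(x)$ defined from the perturbed functions.

**Step 2: The population.** Take a large $K\ge d+2$ and points $x_0<\dots<x_K$ in $I$. Put

$$
\nu_i=\tfrac14\Lambda_i''(\tfrac12)+(d+\tfrac12)\Lambda_i(\tfrac12)-\epsilon,
$$

and define $F$ and $\eta$ as in C.3. When $\epsilon=0$, interpolation gives $F=F^*$ for $k+l\le K$. Choose $\epsilon$ satisfying Lemma B.3 and small enough to preserve these signs.

For each $i$, include a hesitant type of share $1/(2K+2)$. She accepts $a$ with probability $x_i$ and always accepts her favorite $b$. Her lengths are $w(b)=1$ and $w(a)=(1+\eta\nu_i)/x_i\in[5/4,5/2]$.

Add a type of share $1/2-\lambda$ who accepts only $a$, with rewards $1$ for $a$ and $1/2$ for $b$. This type and type $0$ have $w(a)=2$ and $w(b)=1$. Type $0$ accepts both items.

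Before $b$ is shown, the score of $a$ minus that of $b$ is

$$
\frac{\eta F(k,l)}{2K+2}+(1-\lambda)\mathbf 1\{l=0\}.
$$

The first term is at most $1/8$ in absolute value. The algorithm therefore switches at the first time with $l\ge1$ and $F(k,l)<0$. Accepting $b$ then changes no score, so $b$ is shown forever. Lemma B.3 gives (M).

This policy agrees with the ideal one for $K$ rounds. Let $\Phi_K$ and $A_K$ be its analogues of $\Phi$ and $A$. By Lemma B.4 and Step 1, for large $K$ the reward $u=-\Phi_K'(x_i)/A_K'(x_i)$ lies in $(0,1)$, and $U_K=\Phi_K+uA_K$ satisfies (5). Assign this reward to hesitant type $i$.

**Step 3: Deviations.** A hesitant type's only irregular response is refusing $b$. With $x=f'(a)$,

$$
\bar U(f')\le U_K(x)-(1-f'(b))(1-\gamma)\Phi_K(x).
$$

Since $\Phi_K$ is bounded below near $I$, (G) follows. By Lemma B.2, splitting removes all profitable deviations of hesitant types. The type who accepts only $a$ already earns $1$ in every round.

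Type $0$ is shown $a$ forever and earns $\rho\tau$. Her deviations change each score by at most $2\lambda$. For small $\lambda$, she therefore cannot obtain $b$ in the first $d$ rounds, or before she has refused $a$.

If she refuses $a$ with probability $\delta$, her first refusal falls in any given round with probability at most $\delta$. She also loses $\delta\rho$ in the first round. Her value is at most

$$
\rho\tau-\delta\rho+\delta\tau\sum_{t\ge1}\gamma^{\max\{d,t\}}\ \le\ \rho\tau-\delta\big(\rho-\tau(d+\tau)\gamma^d\big)\ \le\ \rho\tau .
$$

The profile is an equilibrium. ∎

### C.6 Proof of Theorem 6.1

Normalize lengths as in C.1, and let $z$ be the total weight of the other types at the current history.

Type $0$ always accepts $b$. When shown another item while $z\ge\lambda/(\kappa\tau_{\mathcal A})$, she gives a response that reduces $z$ by at least half. One of the two responses does so. Once $z<\lambda/(\kappa\tau_{\mathcal A})$, she refuses every item except $b$. Her strategy is deterministic, so her weight remains $\lambda$, and there are at most $D$ halving rounds.

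Below the threshold, showing $b$ forever earns at least $\lambda w_0(b)\tau_{\mathcal A}$. Starting with another item earns at most

$$
\gamma_{\mathcal A}\lambda w_0(b)\tau_{\mathcal A}+z\kappa\tau_{\mathcal A}<\lambda w_0(b)\tau_{\mathcal A}.
$$

The algorithm therefore shows only $b$. She earns $1$ in all but at most $D$ rounds, and at least $0$ in those rounds. This secures $\gamma^D\tau$, and the argument in C.2 completes part (a).

For part (b), she refuses in each halving round and halves $z$ by choosing whether to click. Each such round pays at least $-c_0$, which gives the stated value.

For part (c), the algorithm's deterministic policy has at most $2^t-1$ decision nodes in its first $t$ rounds. For $t=\lfloor\log_2n\rfloor$ this is less than $n$, so some type's favorite is recommended at none of them. ∎
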